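\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\calM}{\mathcal M}
\newcommand{\rank}{\operatorname{rank}}

\title{Provable Discovery of Discrete Symmetries in an Unknown Basis,\\ and Implications for Exchangeable Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm for discovering discrete symmetries of data when neither the group nor the coordinates in which it acts are known. The samples are $y=Ax+\eta$, where $A$ is an unknown invertible $n\times n$ matrix, the coordinates of $x$ may be arbitrarily dependent, and $\eta$ is Gaussian with unknown covariance. Fix constants $k$ and $r$, and suppose the cumulants of orders $3$ to $k$ have no continuous symmetry. We find, to accuracy $\epsilon$, every linear symmetry $g$ of the signal with $\rank(g-I)\le r$. These include all reflections and all swaps of two $r$-dimensional objects. Time and sample size are polynomial in $n$, $1/\epsilon$ and natural condition numbers. When $r$ is unbounded, the underlying tensor problem is NP-hard. Our main tool is an algebraic identity of constant degree that separates any one such symmetry from all the others. We also give a general framework that finds every root of a noisy polynomial system for which such an identity exists.
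\end{abstract}

\section{Introduction}

We study how to find the symmetries of a distribution from samples. Let $x\in\R^n$ be a random vector whose law is preserved by some unknown linear maps. We observe $y=Ax+\eta$, where $A$ is unknown and invertible, and $\eta$ is an independent Gaussian vector with unknown, possibly zero, covariance. Each symmetry $h$ of $x$ gives a symmetry $g=AhA^{-1}$ of the signal $Ax$, and we wish to find these matrices $g$. They need not be orthogonal or sparse, and they need not preserve the noise. We call $g$ an \emph{$r$-symmetry} if $\rank(g-I)\le r$, a property that does not depend on the basis. The problem appears in three lines of work, which we review in turn.

The first is \emph{symmetry discovery}, whose aim is to learn the invariances that an equivariant model would otherwise have to be told. Continuous symmetries satisfy linear equations and can be found as a null space \cite{CMP,OZKB}. A finite group contributes nothing to this null space. Methods that search for discrete symmetries by adversarial training or other nonconvex optimization \cite{DNT,SMM} have no polynomial-time guarantee. Other methods restrict the candidates in advance. Karjol et al.\ \cite{KKGP} search families of permutation groups in the given coordinates, and Soleymani, Tahmasebi, Jaillet and Jegelka \cite{STJJ} give an efficient algorithm for subgroups of a \emph{known finite reference group}. In an unknown basis there is no such group to search. Hagemeyer \cite{Hag} allows an unknown orthogonal basis, but assumes that the covariance has distinct eigenvalues, which forces all the symmetries to commute. To our knowledge it has been open whether one can efficiently find even a single hidden reflection of a general distribution, assuming only that low-order moments locally determine it.

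The second is \emph{representation learning with dependent latent variables}. For independent sources, Arora, Ge, Moitra and Sachdeva \cite{AGMS} and Belkin, Rademacher and Voss \cite{BRV} recover $A$ in polynomial time under unknown Gaussian noise. Many models keep a symmetry and give up independence. Mesters and Zwiernik \cite{MZ} prove identifiability for noiseless sign-invariant sources when a contraction of the whitened cumulant has distinct eigenvalues. Models of sets and scenes \cite{Zah} posit $m$ interacting objects whose order is irrelevant. For $m\ge3$ that symmetry itself forces repeated eigenvalues, so conditions of this type cannot hold.

The third is \emph{tensor isomorphism}, since a symmetry of a distribution is an automorphism of its cumulant tensors. Finding automorphisms is at least as hard for tensors as for graphs \cite{Hag,GQ}, although efficient equivalence tests exist for particular polynomials, such as sums of powers \cite{Kay}. For graphs, the automorphisms that move a constant number of vertices can be found by enumeration. Our problem is the linear analogue, where the candidates form a manifold of dimension $\Theta(nr)$ and enumerating a net takes exponential time.

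\subsection{Our results and techniques}

\begin{theorem}[Main, informally]\label{thm:informal}
Fix $k$ and $r$. Suppose the cumulants of $x$ of orders $3,\dots,k$ have finitely many symmetries. With high probability, we can output a list that contains an $\epsilon$-approximation to every $r$-symmetry of $Ax$, and every member of which preserves the corresponding cumulants of $Ax$ up to $\epsilon$. The time and the number of samples are polynomial in $n$, $1/\epsilon$, bounds on the norms involved, and $1/\gamma$, where $\gamma$ measures the absence of continuous symmetries (Definition~\ref{def:iso}).
\end{theorem}

The formal statement is Theorem~\ref{thm:main}. It assumes no reference group, independence or distinct eigenvalues, and its error decays as $N^{-1/2}$ with $N$ samples. It yields approximate generators whenever the group is generated by $r$-symmetries. This covers all finite reflection groups, and the group of order $m!$ that permutes $m$ objects with $r$ features each. For involutions we need only a local condition, without which the involution belongs to a continuum of symmetries. Section~\ref{sec:objects} verifies this condition for exchangeable objects.

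The theorem applies to any tensors that can be estimated. For example, applying it to the coefficients of a polynomial regression function $f$ finds the matrices $g$ with $f(g^Tu)=f(u)$.

The symmetries are the roots of a system of polynomial equations, and such systems are hard in general. To see why this one is special, consider orthogonal reflections that preserve a tensor of order $k$. Two of them compose to a planar rotation. If that rotation had order greater than $k$, every rotation of the plane would preserve the tensor. So two mirrors can meet at only $O(k^2)$ angles, and there is a polynomial of constant degree that equals $1$ at one mirror and $0$ at all others. This is the classical argument for sets with few distances \cite{DGS}.

Our main contribution is a stable form of this fact for arbitrary, non-orthogonal $r$-symmetries (Section~\ref{sec:cert}). It is an exact identity with polynomially bounded coefficients, which we call a \emph{certificate}. A truncated matrix logarithm turns a discrete symmetry into an infinitesimal one. The rank bound lets us control the truncation error by $2r$ scalars, which we then eliminate using a determinant of size $2r$.

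The certificate depends on the symmetry we are looking for, so the algorithm cannot compute it. In Section~\ref{sec:frame} we show that its existence is enough.

\section{Denoising and isolation}

Let $T$ be a tuple of real tensors on $\R^n$, each of order between $1$ and $k$. We write $\|\cdot\|$ for the Euclidean norm of the entries of an array or the coefficients of a polynomial, and $\|\cdot\|_2$ for the operator norm. Let $X_{(a)}$ denote the matrix $X$ acting on the $a$-th index of a tensor. For a tensor of order $d$, put
\[
g\cdot T=g_{(1)}\cdots g_{(d)}T,\qquad X\circ T=(X_{(1)}+\dots+X_{(d)})T,
\]
and extend both operations to tuples componentwise. A \emph{symmetry} of $T$ is an invertible $g$ with $g\cdot T=T$.

\begin{definition}\label{def:iso}
$T$ is \emph{$\gamma$-rigid} if $\|X\circ T\|\ge\gamma\|X\|$ for all $X\in\R^{n\times n}$. A symmetry $g$ is \emph{$\gamma$-isolated} if either $T$ is $\gamma$-rigid, or $g^2=I$ and the same inequality holds for all $X$ with $gX=-Xg$.
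\end{definition}

\begin{claim}
$T$ is $\gamma$-rigid for some $\gamma>0$ if and only if it has finitely many symmetries. An involutive $r$-symmetry that is not $\gamma$-isolated for any $\gamma>0$ lies on a nonconstant curve of involutive $r$-symmetries.
\end{claim}
\begin{proof}
The symmetries form a real algebraic group. It has finitely many components, and its Lie algebra is $\{X:X\circ T=0\}$. This proves the first statement. For the second, take $X\ne0$ with $X\circ T=0$ and $gX=-Xg$. The curve is $e^{tX}ge^{-tX}=e^{2tX}g$.
\end{proof}

Let $T_x=(\kappa_3(x),\dots,\kappa_k(x))$ be the cumulant tensors of $x$, and define $T_y$ likewise. Every symmetry of the law of $x$ is a symmetry of $T_x$. As in \cite{AGMS,BRV}, we remove the noise by omitting the low orders. If there is no noise, orders $1$ and $2$ may be included. Throughout, $B\ge2$ and $0<\gamma\le1$.

\begin{lemma}[Denoising]\label{lem:denoise}
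Suppose $\|A^{\pm1}\|_2\le B$ and $\E\|y\|^{2k}\le B$. If $h$ is a $\gamma$-isolated $r$-symmetry of $T_x$, then $AhA^{-1}$ is a $\gamma B^{-k-2}$-isolated $r$-symmetry of $T_y$. For $\delta\le1$, from $(nB)^{O_k(1)}\delta^{-2}$ samples we can estimate $T_y$ within $\delta$ with probability $0.99$.
\end{lemma}
\begin{proof}
Cumulants are multilinear, add over independent vectors, and vanish above order two for Gaussians. So $T_y=A\cdot T_x$ and $X\circ T_y=A\cdot((A^{-1}XA)\circ T_x)$. The action of $A$ shrinks norms by at most $B^k$, and conjugation by at most $B^2$. Conjugation also preserves rank and anticommutation. This gives the first statement.

With $N$ samples, each empirical moment of order at most $k$ has variance at most $B/N$. Each cumulant is a fixed polynomial in these bounded moments, so Chebyshev's inequality and a union bound give the second statement.
\end{proof}

Rigidity alone does not make the problem easy.

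\begin{claim}\label{claim:hard}
Given a $1$-rigid tuple of tensors of order at most $3$ and an integer $r$, it is NP-hard to decide whether there is an $r$-symmetry other than $I$.
\end{claim}
\begin{proof}
Vardy \cite{Var} proved that it is NP-hard to decide whether a homogeneous linear system over $\mathbb F_2$ has a nonzero solution of weight at most $w$. Introduce variables for partial sums, say $a$ of them, so that each equation has at most three variables. Then add $a$ copies of each original variable, constrained to equal it. A solution of weight $w'$ extends uniquely, and its new weight lies between $(a+1)w'$ and $(a+1)w'+a$. Set $r=(a+1)w+a$.

Let $T$ contain $e_i\otimes e_i$ for each variable $i$ and, for each equation, the tensor product of the $e_i$ over its variables. The tensors $e_i\otimes e_i$ make $T$ $1$-rigid and force every symmetry to have the form $g=\mathrm{diag}((-1)^{b_i})$. The other tensors say that $b$ solves the new system. Finally, $\rank(g-I)$ is the weight of $b$.
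\end{proof}

\section{Our algorithm (and notation)}

\noindent{\bf Notation:} Hats denote estimates. The notation $O^*(\cdot)$ hides a factor $(nB/\gamma)^C$, where $C$ depends only on $k$ and $r$. We count real arithmetic operations, and treat symmetric eigendecomposition as a polynomial-time primitive.

\medskip\noindent{\bf Step 1:} \emph{Obtain $\widehat T$ with $\|\widehat T-T\|\le\delta$.}

\medskip\noindent{\bf Step 2:} \emph{Let $G$ be an $n\times n$ matrix of variables. Form the polynomial system consisting of the entries of $G\cdot\widehat T-\widehat T$ and the minors of $G-I$ of size $r+1$. Form a second system by adding the entries of $G^2-I$.}

\medskip\noindent{\bf Step 3:} \emph{Run the procedure {\sc AllRoots} of Section~\ref{sec:frame} on both systems.}

\medskip\noindent{\bf Step 4:} \emph{For each output $\widehat G$, let $\widehat g-I$ be a best approximation to $\widehat G-I$ of rank at most $r$. Keep $\widehat g$ if $\|\widehat g^{\pm1}\|_2\le2B$ and $\|\widehat g\cdot\widehat T-\widehat T\|\le K_1\delta$, where $K_1=O^*(1)$ is fixed in the proof below.}

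\medskip\noindent{\bf Explanation:} The first system handles rigid tuples, and the second handles involutions that satisfy only the local condition. Step 3 finds every isolated $r$-symmetry but may also return meaningless matrices. Step 4 removes those.

\begin{theorem}\label{thm:main}
For all $k,r$ there is $C$ such that the following holds with $K=(nB/\gamma)^C$. Let $T$ be a tuple of at most $B$ tensors of order at most $k$, with $\|T\|\le B$. Given $B$, $\gamma$, $0<\delta\le1/K$ and $\widehat T$ with $\|\widehat T-T\|\le\delta$, the algorithm runs in time $K\log^{O(1)}(1/\delta)$ and lists at most $K$ matrices. Moreover:
\begin{enumerate}
\item With probability at least $0.99$, every $\gamma$-isolated $r$-symmetry $g$ of $T$ with $\|g^{\pm1}\|_2\le B$ is within $K\delta$ of a listed matrix.
\item Every listed $\widehat g$ satisfies $\rank(\widehat g-I)\le r$, $\|\widehat g^{\pm1}\|_2\le2B$ and $\|\widehat g\cdot T-T\|\le K\delta$.
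\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:cert}, each such $g$ is a $(D,P)$-certified root of one of the two systems built from the exact $T$, with $D=O(1)$ and $P=O^*(1)$. We may take $P\ge8$. The systems of Step 2 have coefficients within $O^*(\delta)$ of the exact ones. By Theorem~\ref{thm:roots}, with probability at least $1-2^{1-P}\ge0.99$, Step 3 returns for every such $g$ a matrix $\widehat G=g+O^*(\delta)$.

Since $\rank(g-I)\le r$, the truncation in Step 4 at most doubles this error. For large $C$ we therefore have $\|\widehat g^{\pm1}\|_2\le2B$ and $\|\widehat g\cdot\widehat T-\widehat T\|=O^*(\delta)$. Let $K_1$ be the factor in the last bound, so that $\widehat g$ is kept. Conversely, every matrix that is kept has $\|\widehat g\cdot T-T\|\le(K_1+(2B)^k+1)\delta$.
\end{proof}

Theorem~\ref{thm:informal} follows from Lemma~\ref{lem:denoise} by taking $\delta=\epsilon/K$, after replacing $B$ and $\gamma$ by polynomially related values. By compactness, for fixed $T$ the listed matrices approach the set of exact $r$-symmetries as $\delta\to0$.

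\section{Framework for finding all certified roots}\label{sec:frame}

Fix an integer $D\ge1$, and let $P\ge2$ be an integer. In this section $F=(F_j)$ is any system of at most $P$ real polynomials in at most $P$ variables $z=(z_a)$. Each $F_j$ has degree at most $D$ and norm at most $P$. We are given $\widehat F_j$ of degree at most $D$ with $\|\widehat F_j-F_j\|\le\delta$. Here $O^*$ and $\Omega^*$ hide powers of $P$ whose exponents depend only on $D$.

\begin{definition}[$(D,P)$-certified root]
A real root $z^*$ of $F$ with $\|z^*\|\le P$ is \emph{$(D,P)$-certified} if there are polynomials $p$ and $h_{aj}$, of degree at most $D$ and norm at most $P$, such that
\begin{equation}\label{eq:cert}
p(z^*)=1,\qquad (z_a-z_a^*)\,p(z)=\sum_j h_{aj}(z)F_j(z)\quad\text{for every }a.
\end{equation}
\end{definition}

Thus $p$ vanishes at all other roots. This is much stronger than having a nonsingular Jacobian: the system $z_1^2=\dots=z_n^2=1$ needs $\deg p\ge n$. We assume nothing about the uncertified roots, which may be infinite in number.

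\begin{theorem}\label{thm:roots}
There is $C=C(D)$ such that, for $0<\delta\le P^{-C}$, {\sc AllRoots} runs in time $P^C\log^{O(1)}(1/\delta)$ and outputs at most $P^C$ points. With probability at least $1-2^{-P}$, every $(D,P)$-certified root is within $P^C\delta$ of one of them.
\end{theorem}

Extracting roots from moment matrices by a random eigenvalue problem is a standard technique \cite{HL,LLR}. It is usually justified by a rank condition on the whole moment matrix. We need no such condition, because \eqref{eq:cert} lets us analyze one root at a time.

Let $\Lambda$ be a linear functional on polynomials of degree at most $3D$. With $\mu$ ranging over monomials, define the Euclidean norm
\[
\|\Lambda\|_\delta^2=\sum_{\deg\mu\le3D}\Lambda[\mu]^2+\delta^{-2}\sum_j\sum_{\deg\mu\le2D}\Lambda[\mu\widehat F_j]^2 .
\]
Let $M$ be the number of monomials of degree at most $D$, and let $\calM(\Lambda)=(\Lambda[\mu\mu'])$ be the $M\times M$ moment matrix that they index. Put $R=(2P)^{4D}$.

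\medskip\hrule\smallskip
\noindent{\bf Algorithm 1.} {\sc AllRoots}. {\bf Input:} $\widehat F,D,P,\delta$. {\bf Output:} a list of points.
\smallskip\hrule
\begin{enumerate}
\item Over the set $\{\Lambda:\|\Lambda\|_\delta\le R,\ \calM(\Lambda)\succeq-\delta I\}$, maximize $\log\det(\calM(\Lambda)+2\delta I)$ to within an additive $1$. Call the result $\Lambda_0$, and let $H=\calM(\Lambda_0)+2\delta I$.
\item Draw a standard Gaussian $\Lambda_1$ with respect to $\|\cdot\|_\delta$. Compute an orthonormal eigenbasis of $W(\Lambda_1)$, where $W(\Lambda)=H^{-1/2}\calM(\Lambda)H^{-1/2}$.
\item For each eigenvector $v$, rescale $H^{1/2}v$ so that its entry at the monomial $1$ equals $1$, skipping $v$ if that entry is zero. Let $z$ consist of the entries at the monomials of degree one.
\item For each such $z$, output $z-\nabla\widehat F(z)^\dagger\widehat F(z)$, where $\nabla\widehat F$ is the Jacobian and $\dagger$ is the pseudoinverse.
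\item Run lines 2--4 independently $P+M$ times.
\end{enumerate}
\hrule\medskip

Line 1 maximizes a concave, $O^*(1/\delta)$-Lipschitz function over a convex set that lies between the $\|\cdot\|_\delta$-balls of radii $\delta/M$ and $R$ about $0$. The ellipsoid method does this in the stated time. Note that $H\succeq\delta I$ and $\|H\|_2=O^*(1)$.

\subsection{Giving weight to every root}

Fix a certified root $z^*$. Let $\pi\in\R^M$ be the coefficient vector of $p$, and let $\phi=(\mu(z^*))_{\deg\mu\le D}$, so that $\pi^T\phi=1$. Let $\Lambda^*$ be evaluation at $z^*$. Then $\calM(\Lambda^*)=\phi\phi^T$. Since $|\widehat F_j(z^*)|\le\delta\|\phi\|$, we also have
\[
1\le\|\Lambda^*\|_\delta^2\le(1+P)(1+P^2)^{3D}\le R^2 .
\]
So $\Lambda^*$ is feasible in line 1.

\begin{lemma}\label{lem:split}
For every $\Lambda$, \ $\|\calM(\Lambda)\pi-\Lambda[p]\,\phi\|=O^*(\delta\|\Lambda\|_\delta)$.
\end{lemma}
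\begin{proof}
The entry at $\mu$ is $\Lambda[(\mu-\mu(z^*))p]$. By telescoping, $\mu-\mu(z^*)=\sum_a q_a\cdot(z_a-z_a^*)$ for polynomials $q_a$ of degree less than $D$ and norm $O^*(1)$. By \eqref{eq:cert}, the entry equals $\sum_{a,j}\Lambda[q_ah_{aj}F_j]$. Expand $q_ah_{aj}$ into monomials $\mu'$ of degree at most $2D$. Each satisfies
\[
|\Lambda[\mu'F_j]|\le|\Lambda[\mu'\widehat F_j]|+|\Lambda[\mu'(F_j-\widehat F_j)]|\le2\delta\|\Lambda\|_\delta.\qedhere
\]
\end{proof}

We can think of $\Lambda[p]$ as the weight that $\Lambda$ places on $z^*$. The next lemma shows that $\Lambda_0$ neglects no certified root. Its proof is the usual argument from optimal design \cite{KW}. Spreading out a relaxation so that it covers all solutions is also familiar from list decoding \cite{KKK,RY}.

\begin{lemma}\label{lem:weight}
We have $\phi^TH^{-1}\phi\le7M$ and $w:=\Lambda_0[p]\ge1/(8M)$.
\end{lemma}
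\begin{proof}
Let $t=1/(M+1)$. At the feasible point $(1-t)\Lambda_0+t\Lambda^*$, the determinant in line 1 is at least
\[
\det\big((1-t)H+t\phi\phi^T\big)\ge e^{-1}\det(H)\,\big(1+\phi^TH^{-1}\phi/M\big).
\]
It is at most $e\det H$, which gives the first bound. By Cauchy--Schwarz, $1=(\pi^T\phi)^2\le7M\,\pi^TH\pi$. By Lemma~\ref{lem:split}, $\pi^TH\pi=w+O^*(\delta)$. The second bound follows because $\delta\le P^{-C}$.
\end{proof}

\subsection{Extracting all the roots}

After whitening by $H$, the root gives an approximate eigenvector of every $W(\Lambda)$. Moving $\Lambda$ along $\Lambda^*$ shifts its eigenvalue and leaves the others almost fixed. A random $\Lambda$ therefore creates a spectral gap.

\begin{lemma}\label{lem:one}
With probability at least $1/2$, one run of lines 2--3 produces a point $z=z^*+O^*(\sqrt\delta)$.
\end{lemma}
\begin{proof}
Let $u=H^{-1/2}\phi$ and $\psi=H^{1/2}\pi/w$. Lemma~\ref{lem:weight} and $\|\phi\|\ge1$ give $\Omega^*(1)\le\|u\|\le O^*(1)$. Lemma~\ref{lem:split} gives $H\pi=w\phi+O^*(\delta)$. Since $\|H^{-1/2}\|_2\le\delta^{-1/2}$, it follows that
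\[
\psi=u+O^*(\sqrt\delta).
\]
Write $\Lambda_1=\Lambda'+\xi\Lambda^*/\|\Lambda^*\|_\delta$, where $\Lambda'$ is orthogonal to $\Lambda^*$ and $\xi\sim N(0,1)$ is independent of $\Lambda'$. With probability at least $3/4$, both $\|\Lambda'\|_\delta$ and $|\xi|$ are $O^*(1)$. On this event put $\lambda=\Lambda'[p]/w=O^*(1)$. Lemma~\ref{lem:split} gives
\[
W(\Lambda')\psi=H^{-1/2}\calM(\Lambda')\pi/w=\lambda u+O^*(\sqrt\delta)=\lambda\psi+O^*(\sqrt\delta).
\]
Also $W(\Lambda^*)=uu^T=\psi\psi^T+O^*(\sqrt\delta)$. Let $\bar\psi=\psi/\|\psi\|$, $\Pi=I-\bar\psi\bar\psi^T$ and $\sigma=\|\psi\|^2/\|\Lambda^*\|_\delta=\Omega^*(1)$. Because $W(\Lambda')$ is symmetric,
\[
\|W(\Lambda_1)-W_0\|_2=O^*(\sqrt\delta),\qquad\text{where } W_0=(\lambda+\sigma\xi)\,\bar\psi\bar\psi^T+\Pi W(\Lambda')\Pi .
\]

Given $\Lambda'$, the eigenvalues of $W_0$ on $\psi^\perp$ are fixed, and $\lambda+\sigma\xi$ has density at most $0.4/\sigma$. So with probability at least $0.9$, it is at distance at least $\sigma/(10M)$ from all of them. Both events hold with probability at least $1/2$. The Davis--Kahan theorem, which bounds the change in an eigenvector by a constant times the perturbation divided by the gap, then gives an eigenvector $v=\pm\bar\psi+O^*(\sqrt\delta)$ of $W(\Lambda_1)$. Hence $H^{1/2}v=\pm\phi/\|\psi\|+O^*(\sqrt\delta)$. The entry of $\phi$ at the monomial $1$ is $1$, so the rescaled vector is $\phi+O^*(\sqrt\delta)$.
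\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:roots}]
Each polynomial $p$ equals $1$ at its own root and $0$ at the others. These polynomials are therefore linearly independent, and there are at most $M$ certified roots. By Lemma~\ref{lem:one}, the probability of missing any of them is at most $M2^{-P-M}\le2^{-P}$.

It remains to analyze line 4 when $z=z^*+O^*(\sqrt\delta)$. Differentiating \eqref{eq:cert} at $z^*$ gives $I=(h_{aj}(z^*))\,\nabla F(z^*)$. So $\nabla F(z^*)$ has full column rank and least singular value $\Omega^*(1)$. The same holds for $\nabla\widehat F(z)$, which is within $O^*(\sqrt\delta)$ of it. Taylor expansion about $z$, together with $\widehat F(z^*)=O^*(\delta)$, gives $\widehat F(z)=\nabla\widehat F(z)(z-z^*)+O^*(\delta)$. The output is therefore $z^*+O^*(\delta)$.
\end{proof}

\section{Certificates for symmetries of low rank}\label{sec:cert}

We now supply the missing step in the proof of Theorem~\ref{thm:main}. Fix $T$ and $g$ as in that theorem. Let $F$ be the first system of Step 2 if $T$ is $\gamma$-rigid, and the second otherwise, built in both cases from the exact $T$.

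\begin{theorem}\label{thm:cert}
The matrix $g$ is a $(D,P)$-certified root of $F$, where $D$ depends only on $k,r$ and $P=O^*(1)$.
\end{theorem}

Put
\[
s=2r,\qquad Y=g^{-1}G-I,\qquad \ell(t)=\sum_{i=1}^s\frac{(-1)^{i-1}t^i}{i},\qquad L=\ell(Y).
\]
Thus $L$ is a truncated logarithm of $g^{-1}G$. Define polynomials $c_i$ in $G$ by $\det(I+tY)=\sum_i c_it^i$.

Call a polynomial in the entries of $G$ \emph{tame} if it has degree $O_{k,r}(1)$ and norm $O^*(1)$. For arrays $U,U'$ of polynomials, write $U\equiv U'$ if every entry of $U-U'$ has the form
\begin{equation}\label{eq:equiv}
\sum_jh_jF_j+\sum_{i=1}^sb_ic_i,\qquad\text{with } h_j,b_i\text{ tame and } b_i(g)=0 .
\end{equation}
This relation is preserved by sums of polynomially many terms, and by multiplication on either side by matrices of polynomial size with tame entries. We use only $O_{k,r}(1)$ rounds of these operations, so the hidden constants stay bounded. The plan is to prove $Y\equiv0$ and then to remove the second sum in \eqref{eq:equiv}.

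\begin{lemma}\label{lem:nil}
$Y^{s+1}\equiv0$.
\end{lemma}
\begin{proof}
We have $Y=g^{-1}((G-I)-(g-I))$. Expand a minor of $(G-I)-(g-I)$ of size $2r+1$ linearly in its columns. Each term takes at least $r+1$ columns from $g-I$ or at least $r+1$ columns from $G-I$. Terms of the first kind vanish. By Laplace expansion, terms of the second kind are tame combinations of the minors in $F$. By Cauchy--Binet, every minor of $Y$ of size $s+1$ is therefore $\equiv0$.

For $S\subseteq[n]$, let $Y[aS,bS]$ have rows $a$ followed by $S$, and columns $b$ followed by $S$. Expanding the middle determinant below in two ways, by principal minors and by a Schur complement, gives
\[
\sum_St^{|S|}\det Y[aS,bS]
=\det\begin{pmatrix}Y_{ab}&tY_{a\bullet}\\Y_{\bullet b}&I+tY\end{pmatrix}
=\det(I+tY)\,\big(Y(I+tY)^{-1}\big)_{ab}.
\]
Compare the coefficients of $t^s$. Each determinant on the left is zero or, up to sign, a minor of size $s+1$. So $\sum_{i=0}^s(-1)^ic_iY^{s+1-i}\equiv0$. For $1\le i\le s$, the multiplier $Y^{s+1-i}$ of $c_i$ vanishes at $G=g$, so that term is $\equiv0$. The remaining term is $Y^{s+1}$.
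\end{proof}

\begin{lemma}\label{lem:log}
$L\circ T\equiv0$.
\end{lemma}
\begin{proof}
It suffices to treat a single tensor $T$ of order $d\le k$. In the ring $\mathbb Q[t_1,\dots,t_d]/(t_1^{s+1},\dots,t_d^{s+1})$ the variables are nilpotent. So logarithms are finite series, and $\sum_a\ell(t_a)=\log\prod_a(1+t_a)$ is a multiple of $\prod_a(1+t_a)-1$. Hence there are polynomials $U,V_a$, depending only on $d$ and $s$, such that
\[
\sum_{a=1}^d\ell(t_a)=U(t)\Big(\prod_{a=1}^d(1+t_a)-1\Big)+\sum_{a=1}^dV_a(t)\,t_a^{s+1}.
\]
Substitute the commuting operators $Y_{(a)}$ for $t_a$, and apply both sides to $T$. The left side is $L\circ T$. The last sum is $\equiv0$ by Lemma~\ref{lem:nil}. For the other term, $g\cdot T=T$ gives
\[
\Big(\prod_a(I+Y_{(a)})-I\Big)T=(g^{-1}G)\cdot T-T=g^{-1}\cdot(G\cdot T-T)\equiv0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:zero}
$Y\equiv0$.
\end{lemma}
\begin{proof}
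We first show that $L\equiv0$. If $T$ is $\gamma$-rigid, the linear map $X\mapsto X\circ T$ has a left inverse of norm at most $1/\gamma$. Applying it to Lemma~\ref{lem:log} gives $L\equiv0$.

Otherwise $g^2=I$, and $F$ contains the entries of $G^2-I$. Then $(I+Y)(I+gYg)=gG^2g\equiv I$. Let $J(t)=\sum_{i=0}^s(-t)^i$. Lemma~\ref{lem:nil} gives $J(Y)(I+Y)\equiv I$, so $I+gYg\equiv J(Y)$. Since $\ell(J(t)-1)=-\ell(t)$ modulo $t^{s+1}$, we get $gLg=\ell(gYg)\equiv-L$. Thus $L\equiv L^-$, where $L^-=(L-gLg)/2$, and so $L^-\circ T\equiv0$. The matrix $L^-$ anticommutes with $g$ for every value of $G$. On the space of such matrices, $X\mapsto X\circ T$ has a left inverse of norm at most $1/\gamma$. Hence $L^-\equiv0$, and again $L\equiv0$.

Finally, $\ell(t)/t$ has constant term $1$, so $t$ is a multiple of $\ell(t)$ modulo $t^{s+1}$. Substituting $Y$ and using Lemma~\ref{lem:nil} finishes the proof.
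\end{proof}

The last step is the determinant trick from the proof of Nakayama's lemma. Applied to the entries of $Y$, it would need a determinant of size $n^2$. We need apply it only to $c_1,\dots,c_s$.

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
For $1\le i\le s$, the polynomial $c_i$ is a signed sum of at most $n^i$ products of $i$ entries of $Y$. So $c_i\equiv0$ by Lemma~\ref{lem:zero}. Let $c=(c_1,\dots,c_s)^T$. By \eqref{eq:equiv}, there is an $s\times s$ matrix $b$ of tame polynomials with $b(g)=0$ such that every entry of $(I-b)c$ is a tame combination of the $F_j$.

Set $p=\det(I-b)$. This polynomial is tame, and $p(g)=1$. Multiplying by the adjugate of $I-b$ shows that each $pc_i$ is a tame combination of the $F_j$. Now write each entry of $Y$ in the form \eqref{eq:equiv} and multiply by $p$. It follows that every entry of $pY$, and hence of $p\,(G-g)=g\,(pY)$, is a tame combination of the $F_j$. This is \eqref{eq:cert}. The number of equations, their norms and $\|g\|$ are all $O^*(1)$, and their degrees are at most $\max(k,r+1,2)$.
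\end{proof}

\section{Swaps of exchangeable objects}\label{sec:objects}

Let $x=(x_1,\dots,x_m,x_0)$ consist of $m\ge5$ objects $x_j\in\R^r$ and a background $x_0$ of any dimension. Assume that permuting the objects preserves the law of $x$. They may depend on each other and on the background in any way. Let
\[
T=\kappa_3(x),\qquad \alpha=\tfrac16\,\kappa_3(2x_1-x_2-x_3).
\]
If the objects are i.i.d.\ given some latent variable, then $\alpha$ is the average conditional third cumulant of one object.

\begin{theorem}
Suppose that $\alpha$ is $\gamma$-rigid as a tensor on $\R^r$, that $\|T\|\le B$, and that $\|T(u,\cdot,\cdot)\|\ge\gamma\|u\|$ for all $u$. Then the swap $h_{ij}$ of any two objects is an $\Omega^*(1)$-isolated $r$-symmetry of $T$. Consequently, under the bounds of Lemma~\ref{lem:denoise} and for $\epsilon\le1$, we can use $O^*(\epsilon^{-2})$ samples of $y$ and polynomial time to compute a list that, with probability $0.98$, contains $\epsilon$-approximations to all the matrices $Ah_{ij}A^{-1}$.
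\end{theorem}

The first hypothesis concerns a tensor of constant size. Almost every such tensor is rigid, because $\sum_ie_i^{\otimes3}$ is rigid and rigidity is a rank condition. The last hypothesis says that no direction is invisible to the third cumulant.

\begin{proof}
The second statement follows from the first by Lemma~\ref{lem:denoise} and Theorem~\ref{thm:main}.

Let $V_0$ be the space of vectors with background $0$ whose $m$ blocks sum to $0$. Its orthogonal complement consists of the permutation-invariant vectors. A block $\kappa(x_i,x_j,x_l)$ of $T$ depends only on which indices are equal and which are $0$. Inclusion--exclusion over these patterns gives, for $t,t'\in V_0$ and any $u$,
\begin{equation}\label{eq:exch}
T(t,t',u)=\sum_{j=1}^m\big(\alpha(t_j,t'_j,u_j)+\beta_u(t_j,t'_j)\big),
\end{equation}
where the bilinear form $\beta_u$ depends linearly on $(\sum_{j\ge1}u_j,u_0)$. Indeed, all other terms contain a factor $\sum_jt_j$ or $\sum_jt'_j$. Evaluating at $t=t'=u=(2v,-v,-v,0,\dots)$ identifies the symmetric tensor in the first term as $\alpha$.

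Consider $h_{12}$. Its $(-1)$-eigenspace $V^-$ consists of the vectors $\bar d=(d,-d,0,\dots)$, and its $(+1)$-eigenspace is $V^+=\{u:u_1=u_2\}$. Let $X$ anticommute with $h_{12}$, so that $Z=X^T$ maps each eigenspace into the other. Put $S=X\circ T$, that is,
\[
S(u,u',u'')=T(Zu,u',u'')+T(u,Zu',u'')+T(u,u',Zu'').
\]
Write $\approx$ for equality up to $O^*(\|S\|)$ when all free arguments have norm $O(1)$. We must show $Z\approx0$. Rigidity of $\alpha$ and polarization give two facts:
\begin{enumerate}
\item[(a)] If $\Gamma$ is linear and $\alpha(v,v,\Gamma v)\approx0$ for all $v$, then $\Gamma\approx0$.
\item[(b)] If $\alpha(\cdot,\cdot,w)\approx0$, then $w\approx0$. (Apply (a) to $\Gamma=we_1^T$.)
\end{enumerate}

Let $z=Z\bar d\in V^+$ and $Q_j=\alpha(\cdot,\cdot,z_j)+\beta_z$. Take distinct $i,j,l\ge3$. Let $t$ have blocks $v,-v$ at positions $i,j$, and let $t'$ have blocks $v',-v'$ at positions $i,l$, with all other blocks zero. By \eqref{eq:exch}, $S(\bar d,t,t')=Q_i(v,v')$. So $Q_i\approx0$ for all $i\ge3$, and $z_i\approx z_3$ by (b). Next,
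\[
S(\bar d,\bar d,\bar d)=6Q_1(d,d)\approx6\alpha(d,d,z_1-z_3).
\]
Since $z_1-z_3$ is linear in $d$, (a) gives $z_1=z_2\approx z_3$. Hence every $Q_j\approx0$, and $z\approx\tilde z$ for a permutation-invariant $\tilde z$. We conclude that
\begin{equation}\label{eq:vanish}
T(z,t,u)\approx0\qquad\text{for all }t\in V_0\text{ and all }u.
\end{equation}
For $u\in V_0$ this follows from \eqref{eq:exch}. For invariant $u$, averaging $t$ over permutations shows that $T(\tilde z,t,u)=0$.

Now take $t=(v,v,-2v,0,\dots)\in V_0\cap V^+$, and write $Zt=\overline{\Gamma v}$. By \eqref{eq:exch} and \eqref{eq:vanish}, $S(\bar d,t,t)\approx4\alpha(d,v,\Gamma v)$. Setting $d=v$ and using (a) gives $Zt\approx0$. For any $u\in V^+$, write $Zu=\bar w$. Then $S(\bar d,t,u)\approx2\alpha(d,v,w)$ for all $d,v$, so $w\approx0$ by (b). Thus $Z\approx0$ on $V^+$.

Finally, $T(z,u,u')\approx S(\bar d,u,u')\approx0$ for $u,u'\in V^+$. Together with \eqref{eq:vanish} and $V^-\subseteq V_0$, this gives $T(z,\cdot,\cdot)\approx0$. The last hypothesis yields $z\approx0$, so $Z\approx0$ on $V^-$ as well.
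\end{proof}

\subsubsection*{Conclusions}

Isolated symmetries that move a bounded number of dimensions can be found in polynomial time without knowing a basis or a group of candidates. The exponent in our running time is large, and the listed matrices are guaranteed to preserve only the tensors supplied to the algorithm. A symmetry of large rank, such as a cyclic shift, is reached only if it is a product of symmetries of small rank. Claim~\ref{claim:hard} rules out polynomial dependence on $r$ for the exact decision problem unless $\mathrm P=\mathrm{NP}$. It remains open whether one nontrivial $r$-symmetry can be found in time $f(r)\,n^{O(k)}$.

\end{document}
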